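\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cms}{\textsc{cms}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\mtw}{\mathrm{mtw}}
\newcommand{\cG}{\mathcal{G}}

\title{On the Complexity of Conditional Approval Voting with\\ Complementary Issues: A Characterization Beyond Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study winner determination under Conditional Minisum (\cms), an approval-based rule for elections in which a voter's opinion on one issue may depend on how other issues are decided. Markakis and Papasotiropoulos showed that, for ballots of constant in-degree and under standard assumptions, a class of dependency graphs is tractable exactly when its treewidth is bounded. We strengthen this characterization so that it also accounts for the nature of each dependency. We order the alternatives of every issue and \emph{mark} the dependencies that are not complementary, meaning that the dissatisfaction they cause is not submodular. We then define the \emph{marked treewidth} $w$, which never exceeds the treewidth and can be zero on complete graphs. For explicitly listed ballots of any in-degree and domains of size at most $d$, we solve \cms\ in time $d^{O(w)}$ times a polynomial. Our main result is that, assuming $\mathrm{FPT}\neq\mathrm{W[1]}$ and with no bound on the domain sizes, a recursively enumerable class of marked dependency graphs admits a polynomial algorithm if and only if its marked treewidth is bounded. The treewidth characterization and the known tractability of group-dichotomous ballots are both special cases. Hardness arises already on grids whose marked dependencies form a single boundary path, and we prove it using superposition in electrical networks. Finally, for constant in-degree, the characterization holds even when the algorithm is not told the orders.
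\end{abstract}

\section{Introduction}

When a community settles several questions at once, its members often cannot judge them one by one. A resident may favor a large budget for bicycle parking only if the cycle lanes are also well funded, and her preferred contractor for a project may depend on the size of that project. The conditional approval ballots of \citet{BL16} let voters make such statements, and the Conditional Minisum rule (\cms) selects an outcome that causes the fewest disagreements with them. Computing such an outcome is NP-hard, so one would like to know which elections allow the rule to be used.

Two quite different answers are available. The first concerns \emph{where} the dependencies are. \citet{MP22} collect the dependencies of all voters in one graph. For ballots of constant in-degree, they prove that a recursively enumerable class of such graphs admits a polynomial algorithm if and only if it has bounded treewidth, assuming $\mathrm{FPT}\neq\mathrm{W[1]}$. The second answer concerns \emph{what} the dependencies say. \citet{ALMP24} give a polynomial algorithm, on arbitrary graphs, for binary issues and group-dichotomous ballots, in which voters ask that certain issues be accepted together or rejected together.

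An election can easily fall outside both results. The funding levels of many services may complement each other in a dense pattern, while some further dependencies follow no pattern at all. The treewidth is then large, and the ballots are not of the required type. We determine exactly which placements of such unrestricted dependencies among complementary ones keep the rule tractable.

\paragraph{Contribution.}
Suppose that the alternatives of each issue are linearly ordered. We call a dependency complementary if the total dissatisfaction it causes is submodular, and we mark the edges of the dependency graph that belong to the other dependencies. In Section~\ref{sec:prelims} we define the \emph{marked treewidth} of the resulting object. It is zero when no edge is marked, and it equals the treewidth when all edges are marked.

In Section~\ref{sec:alg} we solve \cms\ in time $d^{O(w)}|P|^{O(1)}$, where $w$ is the marked treewidth, $d$ bounds the domain sizes and $|P|$ is the length of the explicitly listed profile (Theorem~\ref{thm:alg}). The in-degree is arbitrary and no decomposition has to be supplied.

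In Section~\ref{sec:hard} we prove the converse, which gives our main result (Corollary~\ref{cor:main}):
\begin{quote}
Assume $\mathrm{FPT}\neq\mathrm{W[1]}$, and let the domain sizes be unrestricted. Then \cms\ is polynomially solvable on a recursively enumerable class of marked graphs if and only if the class has bounded marked treewidth.
\end{quote}
For classes that contain every marking of their graphs, this is the characterization of \citet{MP22}. For classes with no marked edges, its positive part includes the group-dichotomous case. The lower bound has two steps. We first show that large marked treewidth forces, as a minor, a large grid with marked edges along one side. We then show that these grids are hard. The usual reductions on grids let two wires cross at a vertex that stores both of their values, and complementary dependencies cannot implement such a crossing (Remark~\ref{rem:cross}). We instead let all signals pass through the grid together, as currents in an electrical network, and we separate them at the boundary by linear algebra.

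In Section~\ref{sec:orders} we show that, for constant in-degree, it is enough that suitable orders \emph{exist} (Theorem~\ref{thm:lp}). The characterization therefore also applies in the original model, where the alternatives come unordered.

\paragraph{Related Work.}
The closest results are those of \citet{MP22} and \citet{ALMP24} described above. The latter paper also contains running time lower bounds and studies the vertex cover numbers of individual ballots. The treewidth characterization rests on the work of \citet{GSS01} and \citet{Grohe07} on constraint satisfaction; see \citet{CRZ22} for an extension to valued constraints. These theorems let the cost functions be arbitrary, so they give no lower bound when most of them have to be submodular.

The tractability of submodular costs on ordered domains is well known \citep{Topkis78,Schrijver00,CCJK04}. Treewidth has been combined with tractable constraint languages through backdoors by \citet{GRS17}. Our decompositions, and the dynamic program on them, are modeled on the bipartite tree decompositions of \citet{DHK10} and \citet{JMST23}, with marked edges taking the place of odd cycles. To construct them we use the recursion of \citet{RS95} and a pushing argument in the style of \citet{Marx06}. We obtain grids from a theorem of \citet{MSW17}. Sorting paths attached to a grid into disjoint, nested and crossing families is standard \citep{HJW19}. The link between disjoint paths and minors of the response matrix of a network goes back to work on planar resistor networks, such as that of \citet{CIM98}; we are not aware of an earlier use of it in a lower bound of this kind. Section~\ref{sec:orders} combines two known reasons for the exactness of linear relaxations, namely bounded treewidth \citep{WJ04} and submodularity \citep{KTZ15}. A related combination for binary variables appears in \citet{WRS16}.

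\section{Formal Background}
\label{sec:prelims}

There are $m$ issues $I_1,\dots,I_m$ and $n$ voters. Issue $I_j$ has a finite domain $D_j$ of alternatives, and $d=\max\{2,|D_1|,\dots,|D_m|\}$. An outcome selects one alternative for each issue. For a set $S$ of issues, $D_S$ denotes the product of their domains.

\paragraph{Voting Format.}
For every issue $I_j$, voter $i$ names a set $N_i^-(I_j)$ of other issues on which $I_j$ depends. We call $\sigma=N_i^-(I_j)\cup\{I_j\}$ the \emph{scope} of the pair $(i,j)$. The voter then lists explicitly the combinations in $D_\sigma$ that she approves. The in-degree $\Delta$ is the largest size of a set $N_i^-(I_j)$. The domains and the ballots form a profile $P$, of encoding length $|P|$. Following \citet{MP22}, the \emph{extended global dependency graph} of $P$ has the issues as vertices, two of them being adjacent if they lie in a common scope. For $\Delta\le1$ it is simply the undirected union of the voters' dependencies.

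\paragraph{Voting Rule.}
An outcome dissatisfies voter $i$ on issue $I_j$ if its restriction to the scope of $(i,j)$ is missing from her list. For a scope $\sigma$ and $x\in D_\sigma$, let $f_\sigma(x)$ count the pairs $(i,j)$ with scope $\sigma$ that are dissatisfied by $x$.

\begin{center}
\begin{tabular}{ll}
\toprule
\multicolumn{2}{c}{\textsc{conditional minisum} (\cms)}\\
\midrule
\textbf{Given:} & A profile $P$.\\
\textbf{Output:} & An outcome $x$ minimizing $\sum_\sigma f_\sigma(x_\sigma)$.\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Complementary Issues.}
Until Section~\ref{sec:orders}, each domain comes with a linear order, for instance the order in which it is listed. A function $f$ on $D_S$ is \emph{submodular} if
\[
f(x\wedge y)+f(x\vee y)\le f(x)+f(y)\qquad\text{for all }x,y\in D_S,
\]
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. For a dissatisfaction function, this says that raising one issue never makes it less attractive to raise another. Functions of one issue are submodular, and submodularity is preserved by sums and by fixing variables. We use two known facts. First, it suffices to check the inequality when $x$ and $y$ differ in two coordinates, by one step in each \citep{Topkis78}. Second, a submodular function on $D_S$, given by a value oracle, can be minimized in time polynomial in the sum of the domain sizes. This is submodular minimization over a ring family \citep{Schrijver00}.

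\begin{definition}
A \emph{marked graph} is a pair $(G,M)$ with $M\subseteq E(G)$. The \emph{marked dependency graph} of a profile consists of its extended global dependency graph $G$ and the set $M$ of edges that lie in some scope $\sigma$ for which $f_\sigma$ is not submodular. For a class $\cG$ of marked graphs, $\cms(\cG)$ is the restriction of \cms\ to the profiles whose marked dependency graph belongs to $\cG$.
\end{definition}

Only the aggregate $f_\sigma$ matters here, but an organizer can also keep an edge unmarked by restricting the individual ballots. A \emph{threshold ballot} has the form ``if issue $u$ receives at least $a$, then on issue $v$ I approve exactly the alternatives from $b$ upwards; otherwise I approve all of them.'' Its dissatisfaction is $[x_u\ge a][x_v<b]$, which is submodular. Group-dichotomous ballots on binary issues are submodular too. Their dissatisfaction is $1$ minus at most two terms of the form $\prod_{v\in S}x_v$ or $\prod_{v\in S}(1-x_v)$, and the negative of each such term is submodular.

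\paragraph{Marked Treewidth.}
A tree decomposition of $G$ is a tree $T$ with a bag $X_t\subseteq V(G)$ at each node, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The treewidth $\tw(G)$ is the least possible value of $\max_t|X_t|-1$. We recall that every clique lies in a bag. Also, for every vertex set $W$ there is a \emph{central} bag $X_t$, for which each component of $G-X_t$ contains at most $|W|/2$ vertices of $W$.

\begin{definition}
An \emph{anchored decomposition} of $(G,M)$ is a tree decomposition of $G$ in which each bag $X_t$ is partitioned into a set $A_t$ of \emph{anchors} and a set $F_t$, so that
\begin{enumerate}
\item[(A1)] no marked edge has both ends in $F_t$, and
\item[(A2)] $|F_t\cap X_{t'}|\le1$ for every neighbor $t'$ of $t$.
\end{enumerate}
Its width is $\max_t|A_t|$. The \emph{marked treewidth} $\mtw(G,M)$ is the least width of an anchored decomposition.
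\end{definition}

Restricting the bags shows that marked treewidth does not increase when we pass to an induced subgraph.

\begin{example}
A town sets a funding level and chooses a contractor for each of $k$ services. Voters link every pair of funding levels by threshold ballots. Their opinion on a contractor depends in an arbitrary way on the funding of the corresponding service. The dependency graph is then a clique of $k$ vertices, with a pendant and possibly marked edge at each vertex, and its treewidth is at least $k-1$. Its marked treewidth is at most $1$. To see this, take one bag with all funding levels and no anchors, and attach to it a bag for each pendant edge, with the contractor as its anchor.
\end{example}

\begin{proposition}
\label{prop:tw}
We have $\mtw(G,\emptyset)=0$ and $\mtw(G,M)\le\tw(G)$, with equality when $M=E(G)$.
\end{proposition}

\begin{proof}
For the first statement take a single bag without anchors. For the second, take an optimal tree decomposition and make all but one vertex of each bag an anchor.

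Now let $M=E(G)$ and consider an anchored decomposition of width $w$. Replace each node $t$ by a star whose center has bag $A_t$ and whose leaves have bags $A_t\cup\{v\}$, for $v\in F_t$. By (A1) these bags cover all edges inside $X_t$. By (A2), for each neighbor $t'$ of $t$, some bag of the star contains $X_t\cap X_{t'}$, and we attach the tree edge $tt'$ there. The result is a tree decomposition with bags of size at most $w+1$.
\end{proof}

\section{Winner Determination}

We show in Section~\ref{sec:alg} that bounded marked treewidth is sufficient for a polynomial algorithm, and in Section~\ref{sec:hard} that it is necessary under the stated assumptions. Section~\ref{sec:orders} deals with unknown orders.

\subsection{Optimal Algorithms}
\label{sec:alg}

\begin{theorem}
\label{thm:alg}
\cms\ can be solved in time $d^{O(w)}|P|^{O(1)}$, where $w$ is the marked treewidth of the marked dependency graph of $P$. This holds for arbitrary in-degrees.
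\end{theorem}

Solving the problem is straightforward once a decomposition is at hand.

\begin{lemma}
\label{lem:dp}
Given $P$ and an anchored decomposition of width $w$ of its marked dependency graph, \cms\ can be solved in time $d^{w+1}$ times a polynomial in the size of the input.
\end{lemma}

\begin{proof}
Root the tree, and assign each scope to a node whose bag contains it. Let $S_t$ be the intersection of $X_t$ with the bag of its parent, with $S_t=\emptyset$ at the root. For $y\in D_{S_t}$, let $g_t(y)$ be the least total cost of the scopes assigned to the subtree of $t$, over all outcomes that extend $y$. Then $g_t(y)$ is the minimum of
\[
\sum_{\sigma\text{ assigned to }t}f_\sigma(x_\sigma)+\sum_{t'\text{ child of }t}g_{t'}(x_{S_{t'}})
\]
over all $x\in D_{X_t}$ that extend $y$.

By (A2), $|A_t\cup S_t|\le w+1$. We try all assignments to $A_t\cup S_t$. The remaining variables lie in $F_t$. Each $g_{t'}$ depends on at most one of them by (A2), and so does each non-submodular $f_\sigma$ by (A1). The displayed sum is therefore submodular in the remaining variables, and we minimize it in polynomial time. The root gives the optimal cost, and the stored minimizers give an optimal outcome.
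\end{proof}

Most of the work lies in finding a decomposition. Our procedure either succeeds or finds an obstruction, and the same obstruction will be the starting point of the lower bound.

Fix a marked graph $(G,M)$ and a nonempty set $W\subseteq V(G)$. A \emph{core} for $W$ is a pair $(A,B)$ of disjoint vertex sets such that no marked edge has both ends in $B$, and every component of $G-(A\cup B)$ has at most one neighbor in $B$ and at most $2|W|/3$ vertices of $W$. The set $W$ is \emph{$\theta$-linked} if, for every set $S$ of at most $\theta$ vertices, $G-S$ has a component with more than $2|W|/3$ vertices of $W$. We denote this component by $C(S)$.

A set $Y\subseteq V(G)$ is \emph{small} if $|Y\cap W|<|W|/3$. Its \emph{boundary} $\partial Y$ consists of the vertices of $Y$ that have a neighbor outside $Y$. A set $Z$ is \emph{free} if every small set $Y\supseteq Z$ satisfies $|\partial Y|\ge|Z|$. A \emph{free matching} for $W$ is a set of pairwise disjoint marked edges whose ends form a free set.

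\begin{lemma}
\label{lem:core}
Let $q\ge1$ and $\theta\ge6q$. In time $4^{|W|}|V(G)|^{O(1)}$ we can either find a core $(A,B)$ for $W$ with $|A|\le\theta$, or establish that $W$ is $\theta$-linked and has a free matching with $q$ edges.
\end{lemma}

\begin{proof}
The set $W$ fails to be $\theta$-linked if and only if there are $W_1,W_2\subseteq W$, both of size at least $|W|/3$, and a set $S$ of at most $\theta$ vertices that meets all $W_1$--$W_2$ paths. Indeed, for such an $S$ every component of $G-S$ misses $W_1$ or $W_2$. Conversely, components with at most $2|W|/3$ vertices of $W$ each can be split into two groups with the same property, and we take as $W_1,W_2$ the complements of these groups in $W$. We test this condition with at most $4^{|W|}$ maximum flow computations. If $S$ exists, we return $(S,\emptyset)$.

Assume from now on that $W$ is $\theta$-linked. A connected set that avoids $\partial Y$ is either contained in $Y$ or disjoint from it. Hence
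\begin{equation}
\label{eq:avoid}
C(S)\cap Y=\emptyset\quad\text{whenever } |Y\cap W|\le 2|W|/3,\ \partial Y\subseteq S\text{ and }|S|\le\theta.
\end{equation}
In particular, the union of two small sets is small if its boundary has at most $\theta$ vertices. We also use the standard inequality
\begin{equation}
\label{eq:sub}
|\partial(Y\cap Y')|+|\partial(Y\cup Y')|\le|\partial Y|+|\partial Y'|.
\end{equation}

Suppose that a set $U$ has a small superset with at most $\theta$ boundary vertices. By \eqref{eq:sub} and the observation before it, the small supersets of $U$ with minimum boundary size are closed under union. We call the largest of them the \emph{closure} of $U$. To compute it, try every $W'\subseteq W\setminus U$ with $|W'|>2|W|/3$. One maximum flow computation gives the largest set of minimum boundary size that contains $U$ and avoids $W'$. Among the sets found, take the largest of those with minimum boundary size.

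We grow a free matching, starting from the empty one. Let $Z$ be the set of its ends, and let $z=|Z|\le2q-2$. The complement of $C(Z)$ is a small superset of $Z$ whose boundary lies in $Z$. Since $Z$ is free, its closure $Y$ thus has $|\partial Y|=z$. For $s\in\partial Y$, consider the small sets that contain $Y$ and all neighbors of $s$. They contain $Y$ properly, so they have at least $z+1$ boundary vertices. If one of them has exactly $z+1$, we let $Y_s$ be the closure of $Y\cup N(s)$. Otherwise $Y_s$ is undefined. Put
\[
A=\partial Y\cup\bigcup_s\partial Y_s .
\]

\begin{claim}
$|A|\le3z$.
\end{claim}
\begin{proof}
Let $T_s=\partial Y\setminus\partial Y_s$, a set that contains $s$. If $s'\in T_s$, then $Y_s$ contains $N(s')$, so $Y_{s'}$ is defined and contains $Y_s$. Then $Y_{s'}$ contains $N(s)$, and so $Y_{s'}=Y_s$. Distinct sets $Y_s$ therefore have disjoint sets $T_s$. Each of them satisfies $|\partial Y_s\setminus\partial Y|=|T_s|+1\le2|T_s|$. Summing over the distinct sets gives $|A|\le z+2z$.
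\end{proof}

In particular $|A|+1\le\theta$. The blocks of $C(A)$, that is, its maximal connected subgraphs without a cut vertex, are the bags of a tree decomposition of $C(A)$. Let $B$ be a block that is central for $W\cap C(A)$. Every component of $G-(A\cup B)$ has at most one neighbor in $B$ and at most $|W|/2$ vertices of $W$. If $B$ contains no marked edge, we return the core $(A,B)$. Otherwise let $uv$ be a marked edge in $B$.

\begin{claim}
The vertices $u,v$ are not in $Z$, and $Z\cup\{u,v\}$ is free.
\end{claim}
\begin{proof}
By \eqref{eq:avoid}, $C(A)$ is disjoint from $Y$ and from every $Y_s$. In particular $u,v\notin Z$. Suppose that a small set $Y''\supseteq Z\cup\{u,v\}$ has $|\partial Y''|\le z+1$, and let $Y'=Y\cup Y''$. The set $Y\cap Y''$ is small and contains $Z$, so it has at least $z$ boundary vertices. By \eqref{eq:sub} we get $|\partial Y'|\le z+1$, and so $Y'$ is small.

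If some $s\in\partial Y$ were missing from $\partial Y'$, then $Y_s$ would be defined and would contain $Y'$. This is impossible, as $u\notin Y_s$. Hence $\partial Y\subseteq\partial Y'$, which gives $\partial Y'\subseteq A\cup\{c\}$ for some vertex $c$. By \eqref{eq:avoid}, $C(A\cup\{c\})$ avoids $Y'$, and thus avoids both $u$ and $v$. On the other hand, it is connected and has more than $|W|/2$ vertices of $W$, so it meets $B$. Since $B-c$ is connected, $C(A\cup\{c\})$ contains all of $B-c$, including $u$ or $v$. This is a contradiction.
\end{proof}

We add $uv$ to the matching and repeat. After at most $q$ rounds we have one of the two outcomes.
\end{proof}

\begin{lemma}
\label{lem:obstruct}
If $\theta\ge2q$ and some $\theta$-linked set $W$ has a free matching with $q$ edges, then $\mtw(G,M)\ge q$.
\end{lemma}

\begin{proof}
Suppose there is an anchored decomposition of width at most $q-1$, and let $X_t$ be central for $W$. The neighbors of a component of $G-X_t$ all lie in one set $X_t\cap X_{t'}$, with $t'$ adjacent to $t$. By (A2), at most one of them is in $F_t$.

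We build a set $S$ by starting from $A_t$ and adding at most one vertex for each edge of the matching. If the edge lies inside $X_t$, it has at most one end in $F_t$ by (A1), and we add that end. Otherwise it meets exactly one component of $G-X_t$, and we add the neighbor of that component in $F_t$, if there is one. Now $|S|\le2q-1$. Every end of the matching lies in $S$ or in a component of $G-S$ with at most $|W|/2$ vertices of $W$. So the complement of $C(S)$ is a small set that contains all $2q$ ends and has its boundary in $S$. This contradicts freeness.
\end{proof}

\begin{lemma}
\label{lem:decomp}
Let $q\ge1$ and $\theta\ge6q$. In time $2^{O(\theta)}|V(G)|^{O(1)}$ we can find either an anchored decomposition of $(G,M)$ of width at most $4\theta+6$, or an induced subgraph in which some $\theta$-linked set has a free matching with $q$ edges.
\end{lemma}

\begin{proof}
We use a recursive procedure. It receives an induced subgraph $H$ and a set $W\subseteq V(H)$ with $|W|\le3\theta+5$, and it returns a rooted anchored decomposition of $H$ in which all vertices of $W$ are anchors of the root. The first call is $(G,\emptyset)$.

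If $|V(H)|\le3\theta+6$, we return one bag consisting of anchors. Otherwise we enlarge $W$ to exactly $3\theta+6$ vertices and apply Lemma~\ref{lem:core} in $H$. If this yields a free matching, we stop. If it yields a core $(A,B)$, we create a root with bag $W\cup A\cup B$ and anchors $W\cup A$. For each component $K$ of $H-(A\cup B)$ we make a call on
\[
H_K=H[K\cup N_H(K)],\qquad W_K=(W\cap K)\cup N_H(K),
\]
and attach its result below the root. The call is legal, since $|W_K|\le(2\theta+4)+(\theta+1)$.

Every vertex and every edge of $H$ lies in the root bag or in some $H_K$. The root bag meets $H_K$ exactly in $W_K$, and distinct graphs $H_K$ meet only inside the root bag. So we obtain a tree decomposition. The non-anchors of the root lie in $B$, which gives (A1). At most one of them lies in any $H_K$, and $W_K$ consists of anchors of the corresponding child. This gives (A2) in both directions.

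Each call that recurses adds at least one vertex to $W$, and the sets $V(H_K)\setminus W_K$ are disjoint subsets of $V(H)\setminus W$. Hence at most $|V(G)|$ calls recurse, and the time bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We first compute the marked dependency graph. Each $f_\sigma$ is a constant minus a nonnegative function supported on the listed combinations. So if $x,y$ violate submodularity, one of them is listed. Each listed combination belongs to only $O(|\sigma|^2)$ of the pairs that need to be checked, so this takes polynomial time.

We then apply Lemma~\ref{lem:decomp} with $\theta=6q$ for $q=1,2,\dots$, until it returns a decomposition. By Lemma~\ref{lem:obstruct} this happens for some $q\le w+1$. The decomposition has width at most $24w+30$, and Lemma~\ref{lem:dp} completes the proof.
\end{proof}

In particular, \cms\ is fixed-parameter tractable in $w+d$. By Proposition~\ref{prop:tw}, this extends the corresponding result of \citet{MP22} for the parameter $\tw+d$.

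\subsection{Hardness and the Characterization}
\label{sec:hard}

A \emph{model} of a graph $H$ in $G$ consists of disjoint connected \emph{branch sets} $\eta(v)\subseteq V(G)$, for $v\in V(H)$, and of a representing edge between $\eta(u)$ and $\eta(v)$ for every edge $uv$ of $H$. A marked graph is a \emph{marked minor} of $(G,M)$ if it has a model in which marked edges are represented by marked edges. Let $\Gamma_h$ be the $h\times h$ grid in which exactly the edges of the first column are marked. We write $(i,j)$ for the vertex in row $i$ and column $j$.

\begin{theorem}
\label{thm:grid}
For every $h\ge2$ there is a number $w_h$ such that every marked graph of marked treewidth greater than $w_h$ has $\Gamma_h$ as a marked minor.
\end{theorem}

We need a result on tangles. A separation of a graph $H$ is a pair $(H_1,H_2)$ of edge-disjoint subgraphs with union $H$, and its order is $|V(H_1)\cap V(H_2)|$. A \emph{tangle} of order $\tau$ is a set of separations of order less than $\tau$ with three properties: it contains one of $(H_1,H_2)$ and $(H_2,H_1)$ for each such separation, no three of its first sides have union $H$, and no first side contains all vertices. Statement 1.2 of \citet{MSW17} gives the following.

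\begin{quote}
For every $g\ge1$ there is a number $\tau(g)$ with this property. Let $H$ have a tangle of order at least $\tau(g)$, and let $Z\subseteq V(H)$ with $|Z|=g$. Suppose that no separation of order less than $g$ in the tangle has $Z$ in its first side. Then $H$ has a model $\eta$ of the $g\times g$ grid in which each of $\eta(1,1),\dots,\eta(g,1)$ contains a vertex of $Z$.
\end{quote}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Let $q=4h^3$, $g=2q$, $\theta=\max\{6q,\tau(g)\}$ and $w_h=4\theta+6$. If the marked treewidth exceeds $w_h$, then Lemma~\ref{lem:decomp} gives an induced subgraph $H$ with a $\theta$-linked set $W$ and a free matching with $q$ edges. Let $Z$ be the set of its ends.

Consider the separations of $H$ of order at most $\theta$ whose first side is small. Since $W$ is $\theta$-linked, every separation of order at most $\theta$ has a small side, and three small sets cannot cover $W$. So these separations form a tangle of order $\theta+1$. The order of $(H_1,H_2)$ is at least $|\partial V(H_1)|$, so the freeness of $Z$ lets us apply the quoted result. In the resulting model $\eta$, each branch set of the first column contains exactly one vertex of $Z$. We identify an edge of the matching between $\eta(a,1)$ and $\eta(b,1)$, where $a<b$, with the interval $[a,b]$. All endpoints of these $q$ intervals are distinct.

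\smallskip\noindent\emph{Case A: some $h$ of the intervals are pairwise disjoint.}
Name them so that $a_1<b_1<\dots<a_h<b_h$, and put $b_0=1$. For $1\le i\le h$ and $2\le j\le h$, define
\[
\eta'(i,1)=\bigcup_{b_{i-1}\le y\le a_i}\eta(y,1),\qquad
\eta'(i,j)=\bigcup_{b_{i-1}\le y<b_i}\eta(y,j).
\]
These sets are disjoint and connected. The old grid represents all unmarked edges of $\Gamma_h$. For $i<h$, the marked edge $[a_i,b_i]$ joins $\eta'(i,1)$ to $\eta'(i+1,1)$.

\smallskip\noindent\emph{Case B: no $h$ of the intervals are pairwise disjoint.}
Then $h-1$ points meet all intervals, so more than $4h^2$ intervals share a point. By the Erd\H{o}s--Szekeres theorem, these include $2h$ intervals $[a_i,b_i]$ for which $a_1<\dots<a_{2h}$ and the sequence $b_1,\dots,b_{2h}$ is monotone. All the $b_i$ exceed $a_{2h}$.

Keep only rows $1,\dots,a_{2h}$ of the grid. For $1\le i\le h$, add to $\eta(a_{2i},1)$ all sets $\eta(y,1)$ with $y$ between $b_{2i-1}$ and $b_{2i}$, inclusive. The enlarged set is connected through the edge $[a_{2i},b_{2i}]$, and the enlarged sets are disjoint by monotonicity. The marked edge $[a_{2i-1},b_{2i-1}]$ now joins the first-column branch sets of rows $a_{2i-1}$ and $a_{2i}$. We thus have $h$ pairwise disjoint intervals, and the construction of Case A applies.
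\end{proof}

It remains to show that the grids $\Gamma_h$ are hard. The following observation explains why we cannot simply draw an instance on the grid and replace its crossings by gadgets.

\begin{remark}
\label{rem:cross}
Consider a plane graph with submodular costs on its edges, arbitrary costs on its vertices, and four vertices $u,v,u',v'$ in this order on the outer face. Suppose that all optimal assignments satisfy $x_u=x_{u'}$ and $x_v=x_{v'}$. Then there are no optimal assignments $x,y$ with $x_u>y_u$ and $x_v<y_v$. Otherwise, exchange $x$ and $y$ on the component of $\{s:x_s>y_s\}$ that contains $u$. On an edge leaving this component, the exchange produces the meet and the join, so both new assignments are optimal. Hence the component contains $u'$. Likewise, $v$ and $v'$ are connected within $\{s:x_s<y_s\}$. This contradicts planarity.
\end{remark}

\begin{theorem}
\label{thm:hard}
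Let $\cG$ be a recursively enumerable class of marked graphs of unbounded marked treewidth. Unless $\mathrm{FPT}=\mathrm{W[1]}$, no algorithm solves $\cms(\cG)$, with unrestricted domain sizes, in time $f(m)|P|^{O(1)}$ for a computable function $f$. This holds even if $\Delta\le1$ and all ballots whose scope is an unmarked edge are threshold ballots.
\end{theorem}

It is convenient to work with numerical costs first. A \emph{cost system} on a marked graph gives each vertex an ordered domain and an integer-valued cost function on it. It also gives each edge an integer-valued cost function of its two ends, which must be submodular if the edge is unmarked. Its \emph{optimum} is the least total cost of an assignment, and its \emph{size} is its encoding length with all costs written in unary.

\begin{lemma}
\label{lem:ballots}
Suppose we are given $(G,M)$, a model of a marked minor of $(G,M)$, and a cost system on that minor. In polynomial time we can construct a profile with marked dependency graph exactly $(G,M)$, whose optimal dissatisfaction differs from the optimum of the system by a known constant. The profile has $\Delta\le1$ and uses only threshold ballots on unmarked edges.
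\end{lemma}

\begin{proof}
Number the alternatives of each domain $1,2,\dots$ in order. Give every vertex of a branch set $\eta(v)$ the domain of $v$, and give all other vertices of $G$ a single alternative. Place the cost of $v$ on one vertex of $\eta(v)$, and the cost of each edge on its representative. On every edge $uu'$ of a spanning tree of each branch set, place the submodular cost $Q|x_u-x_{u'}|$. Here $Q$ is one more than twice the sum of the maximum absolute values of the given cost functions. Every optimal assignment is then constant on the branch sets. So this is a cost system on $(G,M)$ with the same optimum.

For the cost $f$ of an edge and for $a,b\ge2$, let
\[
\mu_{ab}=f(a,b)-f(a-1,b)-f(a,b-1)+f(a-1,b-1).
\]
Then
\[
f(x,y)=f(x,1)+f(1,y)-f(1,1)+\sum_{a,b\ge2}\mu_{ab}[x\ge a][y\ge b].
\]
If $\mu_{ab}<0$, the corresponding term equals $|\mu_{ab}|[x\ge a][y<b]$ plus a function of $x$, and we create $|\mu_{ab}|$ voters with this threshold ballot. If $\mu_{ab}>0$, which happens only on marked edges, we create $\mu_{ab}$ voters with dissatisfaction $[x\ge a][y\ge b]$. What remains is a cost function for each single issue, which we shift to be nonnegative. For an alternative of cost $c$, we create $c$ voters who unconditionally reject only that alternative. Every voter approves all alternatives of the other issues.

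Finally we make the marked dependency graph exact. Add to each domain a new largest alternative $\top$, which all existing ballots treat like the previously largest one. For each unmarked edge $uv$, add a voter with the threshold dissatisfaction $[x_u=\top][x_v<\top]$. For each marked edge $uv$, add a voter with dissatisfaction $[x_u=\top][x_v=\top]$. Now every edge of $G$ is a scope. Its total dissatisfaction is submodular if it is unmarked, and has $\mu_{\top\top}=1$ if it is marked. The optimum is unchanged, since replacing every $\top$ by its predecessor satisfies the new voters and does not affect the old ones.
\end{proof}

We next turn $\Gamma_h$ into an electrical network. Let $k\ge3$, $r=2k^2$ and $h=kr$. Let $R$ be the first column of $\Gamma_h$, and split it into consecutive groups $R_1,\dots,R_k$ of $r$ vertices each. Given positive conductances $\gamma_{uv}$ on the unmarked edges, the \emph{energy} of a real vector $x$ indexed by the vertices is
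\[
\mathcal E(x)=\sum_{uv\text{ unmarked}}\gamma_{uv}(x_u-x_v)^2 .
\]
The unmarked edges form a connected spanning subgraph, so $\mathcal E$ is positive definite on the vectors that vanish on $R$. Hence every $\varphi\in\mathbb R^R$ has a unique extension $\hat\varphi$ of minimum energy. It depends linearly on $\varphi$, and
\[
\mathcal E(\hat\varphi)=\varphi^{\mathsf T}L\varphi
\]
for a symmetric matrix $L$. By Cramer's rule, the entries of $L$ and of the map $\varphi\mapsto\hat\varphi$ are rational functions of the conductances, with rational coefficients. We also have $\|\hat\varphi\|_\infty\le\|\varphi\|_\infty$, because truncating a vector to an interval does not increase its energy.

The next lemma gives every pair of groups its own channel through the grid.

\begin{lemma}
\label{lem:channels}
From $k$ one can compute positive integer conductances and vectors $v_{ij}\in\mathbb Q^R$, for all distinct $i,j\in\{1,\dots,k\}$, such that $v_{ij}$ is supported on $R_i$ and
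\[
v_{ij}^{\mathsf T}Lv_{ji}=-1,\qquad
v_{ij}^{\mathsf T}Lv_{i'j'}=0\quad\text{whenever }\{i,j\}\ne\{i',j'\}.
\]
\end{lemma}

\begin{proof}
Fix $i<j$. For $t=1,\dots,r$, consider the path that starts at $(ir-t+1,1)$, runs along its row to column $t+1$, runs along that column to row $(j-1)r+t$, and returns along this row to column $1$. These $r$ paths are disjoint, use only unmarked edges, and match $R_i$ with $R_j$.

Give their edges conductance $1$, and give all other unmarked edges conductance $\varepsilon$. As $\varepsilon\to0$, the minimum energy for a fixed $\varphi$ tends to the minimum energy of the paths alone. This equals $\sum_t(\varphi_{p_t}-\varphi_{p'_t})^2/\ell_t$, where the $t$-th path has ends $p_t,p'_t$ and length $\ell_t$. So the submatrix $L[R_i,R_j]$ tends to a matrix with exactly one nonzero entry in each row and each column. Consequently $\det L[R_i,R_j]$ is not identically zero as a function of the conductances.

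A nonzero polynomial cannot vanish on all positive integer points. Hence there are positive integer conductances for which all the matrices $L[R_i,R_j]$, $i<j$, are nonsingular at once. We find such conductances by enumeration.

We now choose the vectors for one pair $i<j$ at a time. Let $U_i$ be the space of rational vectors $v$ supported on $R_i$ that satisfy $v^{\mathsf T}Lv'=0$ for every vector $v'$ chosen earlier. Define $U_j$ in the same way. Fewer than $k^2$ vectors have been chosen, so $\dim U_i+\dim U_j>2r-2k^2=r$. As $L[R_i,R_j]$ is a nonsingular $r\times r$ matrix, its bilinear form cannot vanish on $U_i\times U_j$. After scaling, we obtain $v_{ij}\in U_i$ and $v_{ji}\in U_j$ with $v_{ij}^{\mathsf T}Lv_{ji}=-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from \textsc{multicolored clique}. The input is a graph on the vertices $1,\dots,\nu$, colored with $\kappa\ge3$ colors, and the question is whether some clique has one vertex of each color. The problem is W[1]-hard with parameter $\kappa$ \citep{FHRV09}.

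Number the pairs of colors $1,\dots,k$, where $k=\binom\kappa2$. Let $E_i$ be the set of edges between the two colors of pair $i$; we may assume that it is nonempty. For $e\in E_i$ and $j\ne i$, let $a_j(e)$ be the end of $e$ whose color is shared by the pairs $i$ and $j$, and let $a_j(e)=0$ if these pairs are disjoint. Edges $e_1\in E_1,\dots,e_k\in E_k$ form a multicolored clique if and only if
\begin{equation}
\label{eq:agree}
a_j(e_i)=a_i(e_j)\qquad\text{for all }i<j.
\end{equation}

Take the conductances and vectors of Lemma~\ref{lem:channels}. Let $\Lambda$ be a positive integer such that all the vectors $\Lambda\hat v_{ij}$ are integral. For $e\in E_i$ define
\[
\varphi^e=\Lambda\sum_{j\ne i}a_j(e)\,v_{ij},\qquad
c_i(e)=\Lambda^2\sum_{j\ne i}a_j(e)^2\bigl(1-v_{ij}^{\mathsf T}Lv_{ij}\bigr).
\]
The vector $\varphi^e$ is integral and supported on $R_i$. The number $c_i(e)$ is an integer, since $\Lambda^2v_{ij}^{\mathsf T}Lv_{ij}=\mathcal E(\Lambda\hat v_{ij})$. Let $\Phi=\max_e\|\varphi^e\|_\infty$. We define a cost system on $\Gamma_h$ as follows.
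\begin{itemize}
\item A vertex outside $R$ has the domain $\{-\Phi,\dots,\Phi\}$, in the natural order. The \emph{potential} of an alternative is the integer itself.
\item A vertex $p\in R_i$ has the domain $E_i$. The potential of $e$ at $p$ is $\varphi^e_p$, and the domain is ordered by potential, with ties broken arbitrarily. Different vertices of $R_i$ may thus order $E_i$ differently.
\item An unmarked edge $uv$ costs $\gamma_{uv}$ times the squared difference of the potentials at its ends. Up to functions of one variable, this is a negative multiple of the product of two nondecreasing functions, so it is submodular.
\item The first vertex of $R_i$ has the cost function $c_i$. All other vertices cost nothing.
\item A marked edge inside a group costs $1+\sum_i\max_{e\in E_i}|c_i(e)|$ if its ends select different elements of their common domain, and $0$ otherwise. Marked edges between groups cost nothing.
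\end{itemize}

\begin{claim}
The optimum of this system is $0$ if there is a multicolored clique, and positive otherwise.
\end{claim}
\begin{proof}
The energy is nonnegative, so an assignment that is not constant on some group has positive cost. Suppose then that all of $R_i$ selects $e_i$, for each $i$. The potentials on $R$ form the vector $\varphi=\sum_i\varphi^{e_i}$. Its extension $\hat\varphi$ is an integer combination of the vectors $\Lambda\hat v_{ij}$, and $\|\hat\varphi\|_\infty\le\Phi$. Its entries outside $R$ are therefore available as alternatives. So the least possible cost of the unmarked edges is
\[
\varphi^{\mathsf T}L\varphi
=\Lambda^2\sum_{i}\sum_{j\ne i}a_j(e_i)^2\,v_{ij}^{\mathsf T}Lv_{ij}
-2\Lambda^2\sum_{i<j}a_j(e_i)\,a_i(e_j),
\]
where we used Lemma~\ref{lem:channels}. Adding $\sum_ic_i(e_i)$ gives
\[
\Lambda^2\sum_{i<j}\bigl(a_j(e_i)-a_i(e_j)\bigr)^2 .
\]
This is nonnegative, and it is zero exactly when \eqref{eq:agree} holds.
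\end{proof}

The conductances, the vectors $v_{ij}$ and $\Lambda$ are computed from $\kappa$ alone. Hence all domain sizes and all absolute values of costs are at most $\nu^2$ times a computable function of $\kappa$.

To finish, enumerate $\cG$ until reaching a member $(G,M)$ that has $\Gamma_h$ as a marked minor, testing each member by exhaustive search. By Theorem~\ref{thm:grid} the search ends, and its running time depends only on $\kappa$. Lemma~\ref{lem:ballots} then produces an instance of $\cms(\cG)$ of the required form. Its number of issues is a computable function of $\kappa$, and it is built in time $\nu^{O(1)}$ times a computable function of $\kappa$. Its optimal dissatisfaction tells us whether the clique exists. An algorithm as in the statement would thus put \textsc{multicolored clique} in FPT.
\end{proof}

Theorems~\ref{thm:alg} and~\ref{thm:hard} together give our main result.

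\begin{corollary}
\label{cor:main}
Let $\cG$ be a recursively enumerable class of marked graphs, and assume $\mathrm{FPT}\ne\mathrm{W[1]}$. With unrestricted domain sizes, $\cms(\cG)$ has a polynomial algorithm if and only if $\cG$ has bounded marked treewidth. The equivalence holds for unrestricted in-degree, and also under any fixed bound of at least $1$ on the in-degree.
\end{corollary}

\begin{remark}
Let $\cG_0$ be a recursively enumerable class of graphs, and let $\cG$ consist of all markings of its members. Then $\cms(\cG)$ consists of all profiles whose extended global dependency graph lies in $\cG_0$. By Proposition~\ref{prop:tw}, $\cG$ has bounded marked treewidth exactly when $\cG_0$ has bounded treewidth. So Corollary~\ref{cor:main} contains the characterization of \citet[Corollary~2]{MP22}. At the other extreme, group-dichotomous profiles have marked treewidth $0$. In between, the proof of Theorem~\ref{thm:hard} shows that the problem is hard already on planar graphs whose marked edges form a single path on the outer face.
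\end{remark}

\subsection{Generalization to Unknown Orders}
\label{sec:orders}

So far the orders have been part of the input, and the choice of orders matters. For example, a dependency between two substitutes becomes complementary when one of the two orders is reversed. For constant in-degree, we can benefit from the best orders without finding them.

\begin{theorem}
\label{thm:lp}
For all fixed $w$ and $\Delta$, there is an algorithm that is given no orders, runs in time $|P|^{O(w+\Delta+1)}$, and solves \cms\ on every profile of in-degree at most $\Delta$ that has marked treewidth at most $w$ under some orders of its domains.
\end{theorem}

\begin{proof}
We use the relaxation of \citet{SA90}. Its variables describe a probability distribution $\pi_S$ on $D_S$ for every set $S$ of at most $w+\Delta+1$ issues. Its constraints say that $\pi_{S'}$ is the marginal of $\pi_S$ whenever $S'\subseteq S$. It minimizes $\sum_\sigma\mathbb E_{\pi_\sigma}[f_\sigma]$. This linear program does not refer to any order, and it can be solved within the stated time. Its value is at most the optimal dissatisfaction, and we show that equality holds.

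Fix a solution of the program, suitable orders, and an anchored decomposition of width at most $w$. Given one distribution on each of several ordered domains, their \emph{monotone coupling} draws one uniform number $\xi\in(0,1)$ and outputs the $\xi$-quantile of each distribution. It is the only coupling whose support is a chain. We recall why it minimizes the expectation of any submodular function among all couplings. Among the minimizing couplings, choose one that maximizes the expected square of the sum of the ranks of the coordinates. If its support contained incomparable points $x,y$, we could move equal mass from them to $x\wedge y$ and $x\vee y$. This would preserve the marginals and the minimality, and it would increase the second quantity.

For each node $t$, define a distribution on $D_{X_t}$ as follows. First draw $y$ from $\pi_{A_t}$. Then draw the issues $v\in F_t$ from the monotone coupling of the distributions $\pi_{A_t\cup\{v\}}(\,\cdot\mid y)$. The marginal of this distribution on any subset $S$ of $X_t$ with $|S\cap F_t|\le1$ is $\pi_S$. By (A2), the distributions of adjacent bags therefore agree on their intersection. Sampling along the tree gives a random outcome that has all these bag distributions as marginals.

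Consider a scope $\sigma$ and a bag $X_t$ that contains it. If $f_\sigma$ is not submodular, then $|\sigma\cap F_t|\le1$ by (A1), so the random outcome has distribution $\pi_\sigma$ on $\sigma$. If $f_\sigma$ is submodular, condition on the values $y$ of the anchors. The issues of $\sigma\cap F_t$ then follow the monotone coupling, and $\pi_{A_t\cup\sigma}(\,\cdot\mid y)$ is another coupling of the same distributions. In both cases the expected value of $f_\sigma$ is at most $\mathbb E_{\pi_\sigma}[f_\sigma]$. Hence the program computes the optimal dissatisfaction.

To find an optimal outcome, fix the issues one at a time, each to an alternative that leaves the value unchanged. Shrinking a domain to one alternative preserves submodularity, so the program remains exact at every step.
\end{proof}

Hiding the orders cannot make the problem easier, so the lower bound of Theorem~\ref{thm:hard} still applies. For every fixed bound of at least $1$ on the in-degree, Corollary~\ref{cor:main} thus remains true when the domains are unordered and we are only promised that some orders place the marked dependency graph in $\cG$.

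\section{Conclusions and Further Work}

We have refined the treewidth characterization of \cms\ by distinguishing complementary dependencies from all others. Under the same assumptions as that characterization, marked treewidth is the exact boundary of polynomial solvability. The tractable side includes elections with dense dependency graphs and ballots of large in-degree. The hard side includes planar elections in which all dependencies off one boundary path are complementary.

Our results leave two questions unanswered. First, like the lower bound it extends, Theorem~\ref{thm:hard} uses domains of unbounded size, and we have not determined which classes of marked graphs are tractable for binary issues. Second, a marked edge may carry arbitrary ballots in our setting. One could introduce a third label for edges that are promised to join substitutes, that is, to carry supermodular costs. Theorem~\ref{thm:lp} covers the classes of constant in-degree in which reversing some orders leaves a bounded marked treewidth, but we do not have a full classification for three labels.

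\end{document}
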